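# Characterizations of Prox-Regular Sets in Fully 2-Convex Banach Spaces

Claude

*Autonomous unpublished manuscript*

Bernard, Thibault and Zlateva characterized prox-regular sets in Banach spaces whose moduli of convexity and smoothness are of power type. We show that, when the norm is merely fully 2-convex, a closed set is prox-regular at a point if and only if its metric projection is single-valued and continuous near that point. If the norm is also Fréchet smooth, this is equivalent to the continuous differentiability of the squared distance function near the point. The corresponding statements hold on tubes of uniform thickness. It follows that the local characterizations hold for a uniformly smooth norm exactly when it is strictly convex and Kadec, and that a separable Banach space can be renormed so that they hold exactly when it is reflexive. The characterization by the metric projection fails for a nonsmooth fully 3-convex norm on $\ell_2$.

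*Keywords:* Prox-regular set, metric projection, distance function, fully 2-convex norm, reflexive space, renorming

*2020 Mathematics Subject Classification:* Primary 49J52, 41A65; Secondary 46B20, 46B03

Federer [11] studied the subsets of $\mathbb R^n$ near which every point has a unique nearest point. In Hilbert space, Clarke, Stern and Wolenski [6] described the closed sets $C$ whose distance function $d_C$ is continuously differentiable on a tube around $C$. Poliquin, Rockafellar and Thibault [20] then found the local theory. They proved that the differentiability of $d_C$ and the continuity of the metric projection $P_C$ near a point of $C$ both amount to *prox-regularity*, which says that all nearby proximal normals are realized by balls of a common radius.

Bernard, Thibault and Zlateva [3, Theorems 4.9 and 5.2] carried these results over to uniformly convex and uniformly smooth spaces with moduli of power type. At the global level, Balashov and Ivanov [1] dispensed with the power type, and G. E. Ivanov [13] treated nonsymmetric balls, again under a form of uniform convexity. Moduli of continuity of $P_C$ were obtained in [14] and monotonicity properties of normal cones in [15]. Recently Lê and Tapia-García [17] proved that, in a uniformly convex space, Gâteaux differentiable solutions of the eikonal equation have straight characteristics, and are of class $C^1$ if the norm is.

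Some parts of the theory have long been known under weaker hypotheses. Vlasov [21] related the continuity of $P_C$ to the growth of $d_C$, and Fitzpatrick [12] related it to the differentiability of $d_C$ (see also [5]). Prox-regularity, however, only concerns those nearest points which happen to exist. To our knowledge, the earlier proofs that it yields existence and continuity of nearest points, for arbitrary closed sets in infinite dimensions, all use some form of uniform convexity. A uniformly convex norm exists only on a superreflexive space.

Our purpose is to replace uniform convexity by the *full 2-convexity* (2R) of Fan and Glicksberg [9]. By a theorem of Odell and Schlumprecht [18], every separable reflexive space has an equivalent norm with this property. Our main results, Theorems 4.1 and 5.1, characterize local and uniform prox-regularity in 2R spaces. The characterizations by $P_C$ need no smoothness, and those by derivatives of $d_C$ need only Gâteaux or Fréchet smoothness of the norm. Under the power type assumptions of [3], we also raise the Hölder exponents $1/q$ and $(s-1)/q$ of that paper to $s/q$ and $s-1$.

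We then show that little room is left in the hypotheses. A uniformly smooth norm satisfies the conclusion of Theorem 4.1 if and only if it is strictly convex and Kadec. A separable space has an equivalent norm satisfying that conclusion if and only if it is reflexive. Moreover, 2R cannot be replaced by 3R, the next property in the scale of Fan and Glicksberg.

There are two limitations. The two conditions of [3, Theorem 4.9] that are written with the duality mapping are recovered only for smooth uniformly convex norms; in 2R spaces we use a derivative-free inequality instead. Also, we do not decide whether Theorem 4.1 holds for every Fréchet smooth, strictly convex Kadec norm on a reflexive space.

Section 1 collects preliminaries. Section 2 contains the definitions and the convergence lemma on which the rest depends. Section 3 studies $d_C$ on an open set. The local and global theorems are proved in Sections 4 and 5, and Section 6 examines the assumptions on the norm.

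## 1. Notation and preliminaries

Throughout, $X$ is a real Banach space and $C\subset X$ is nonempty and closed. Open and closed balls are denoted by $B(x,r)$ and $B[x,r]$. We put
$$d_C(u):=\inf_{x\in C}\|u-x\|,\qquad P_C(u):=\{x\in C:\|u-x\|=d_C(u)\}.$$
By *single-valued* we mean that $P_C(u)$ has exactly one element. The graph of $P_C$ is closed, and
$$\|x-z\|\le 2\|u-z\|\qquad\text{for } z\in C,\ x\in P_C(u). \tag{1}$$
Thus the continuity of $P_C$ at points of $C$ is automatic. We will use the slope
$$\sigma_C(u):=\limsup_{h\to0}\frac{d_C(u+h)-d_C(u)}{\|h\|}\le 1 .$$

A functional $g\in X^*$ belongs to the Fréchet subdifferential $\partial_Fd_C(u)$ if $d_C(u+h)\ge d_C(u)+g(h)-o(\|h\|)$. It belongs to the Dini subdifferential $\partial^-d_C(u)$ if $g(h)\le\liminf_{t\downarrow0}t^{-1}[d_C(u+th)-d_C(u)]$ for all $h$. The function $d_C$ is *Fréchet regular* at $u$ if $\partial_Fd_C(u)$ equals the Clarke subdifferential, which is always nonempty.

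The norm is *smooth* (resp. *Fréchet smooth*) if it is Gâteaux (resp. Fréchet) differentiable off the origin. The derivative of $\psi:=\frac12\|\cdot\|^2$ is then denoted by $J$. In the Fréchet smooth case $J$ is norm-to-norm continuous. The norm is *Kadec* if weak convergence of $x_n$ to $x$, together with $\|x_n\|\to\|x\|$, implies norm convergence. An *E-space* is a reflexive space with a strictly convex Kadec norm.

**Definition 1.1** ([9]). Let $k\ge2$. The norm is *fully $k$-convex*, or *$k$R*, if every sequence $(x_n)$ of unit vectors such that $\|x_{n_1}+\dots+x_{n_k}\|\to k$ as $n_1,\dots,n_k\to\infty$ is convergent.

The following facts are classical (cf. [9, 10]).

**Lemma 1.2.** *Uniformly convex spaces are 2R, 2R spaces are 3R, and 3R spaces are E-spaces. Every uniformly smooth E-space is 2R.*

**Proof.** The first two implications are immediate. In a 3R space, unit vectors $x_n$ converge whenever $f(x_n)\to1$ for some $f$ of norm one. This gives strict convexity, the Kadec property and, by James' theorem, reflexivity.

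Let $X$ be a uniformly smooth E-space, and let $\|x_n\|=1$ and $\|x_m+x_n\|\to2$. Choose $f_{mn}$ of norm one with $f_{mn}(x_m+x_n)=\|x_m+x_n\|$. Then $\|f_{mn}+Jx_m\|$ and $\|f_{mn}+Jx_n\|$ tend to $2$. Since $X^*$ is uniformly convex, $(Jx_n)$ is Cauchy, and its limit $f$ satisfies $f(x_n)\to1$. Hence $(x_n)$ converges weakly to the only unit vector at which $f$ equals $1$, and the Kadec property gives norm convergence. □

**Lemma 1.3** ([3, Lemma 1.1]). *If $x\in P_C(u)$ and $0\le t<1$, then $x\in P_C(x+t(u-x))$. If the norm is strictly convex, $x$ is the only element of that set.*

**Theorem 1.4** (Lau [16], see also [4]). *If $X$ is reflexive with a Kadec norm, then $P_C$ is nonempty on a dense $G_\delta$ subset of $X\setminus C$.*

## 2. Prox-regular sets

For $x\in C$, the cone $N_C(x)$ of *proximal normal vectors* consists of all $p\in X$ such that $x\in P_C(x+tp)$ for some $t>0$. We write $U_C(r):=\{u:0<d_C(u)<r\}$.

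**Definition 2.1.** The set $C$ is *prox-regular at* $\bar x\in C$ if there is $r>0$ such that
$$x\in P_C(x+p)\qquad\text{for all } p\in N_C(x)\text{ with }\|p\|\le r \tag{2}$$
and all $x\in C\cap B(\bar x,r)$. It is *uniformly $r$-prox-regular* if (2) holds for all $x\in C$.

These are the notions of [3], written without the duality mapping. In [3, Definition 2.1 and Proposition 2.2], $x$ need only be nearest among the points of some $C\cap B(\bar x,\varepsilon)$. This makes no difference, because for $r\le\varepsilon/3$ the other points of $C$ are at distance greater than $r$ from $x+p$. The uniform notion agrees with [3, Definition 5.1] in strictly convex spaces, by Lemma 1.3.

We call $u\notin C$ an *end point* if there is $x\in P_C(u)$ such that $x\notin P_C(u+t(u-x))$ for every $t>0$.

**Lemma 2.2.** *The set $C$ is prox-regular at $\bar x$ if and only if some neighbourhood of $\bar x$ contains no end point. It is uniformly $r$-prox-regular if and only if $U_C(r)$ contains no end point.*

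**Proof.** For $0\ne p\in N_C(x)$, the set $\{s\ge0:x\in P_C(x+sp)\}$ is a closed interval by Lemma 1.3. If it has a largest element $s_0$, then $x+s_0p$ is an end point at distance $s_0\|p\|$ from $C$. So (2) holds for all $x\in C\cap B(\bar x,r)$ if $B(\bar x,2r)$ contains no end point, and for all $x\in C$ if $U_C(r)$ contains none. Conversely, the local property excludes end points from $B(\bar x,r/2)$, by (1), and the uniform property excludes them from $U_C(r)$. □

If $x\in P_C(x+p)$ and $x'\in P_C(x'+p')$, then
$$\|p+x-x'\|^2+\|p'+x'-x\|^2\ \ge\ \|p\|^2+\|p'\|^2 . \tag{3}$$
In Hilbert space, (3) is the hypomonotonicity inequality $\langle p-p',x-x'\rangle\ge-\|x-x'\|^2$. The next lemma shows that it supplies precisely the hypothesis in the definition of 2R.

**Lemma 2.3.** *Let $X$ be 2R, $\lambda>1$, $u_n\to u\notin C$ and $x_n\in P_C(u_n)$. If any two of the pairs $(x_n,\lambda(u_n-x_n))$ satisfy (3), then $(x_n)$ converges to a point of $P_C(u)$.*

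**Proof.** Put $a_n:=u_n-x_n$ and $\rho:=d_C(u)>0$, so that $\|a_n\|\to\rho$. Note that
$$\lambda a_n+x_n-x_m=(\lambda-1)a_n+a_m+(u_n-u_m).$$
For $A_{mn}:=\|(\lambda-1)a_n+a_m\|$, inequality (3) therefore gives
$$A_{mn}^2+A_{nm}^2\ge2\lambda^2\rho^2-o(1)\qquad(m,n\to\infty).$$
Both $A_{mn}$ and $A_{nm}$ are at most $\lambda\rho+o(1)$, so $A_{mn}\to\lambda\rho$.

Choose $f_{mn}$ of norm one with $(\lambda-1)f_{mn}(a_n)+f_{mn}(a_m)=A_{mn}$. Since $\lambda>1$, both $f_{mn}(a_n)$ and $f_{mn}(a_m)$ tend to $\rho$. Hence $\|a_m+a_n\|\to2\rho$, and $(a_n/\|a_n\|)$ converges by 2R. Thus $(x_n)$ converges, and its limit lies in $P_C(u)$. □

**Lemma 2.4.** *Let $X$ be 2R, $W\subset X\setminus C$ open and $\lambda>1$. Suppose that any two pairs of the form $(x,\lambda(u-x))$, with $u\in W$ and $x\in P_C(u)$, satisfy (3). Then $P_C$ is single-valued and continuous on $W$.*

**Proof.** Let $u\in W$. By Theorem 1.4, $u$ is a limit of points having nearest points, so Lemma 2.3 provides some $x\in P_C(u)$. Now let $u_n\to u$ in $W$ and $x_n\in P_C(u_n)$. Applying Lemma 2.3 to the sequence $x_1,x,x_2,x,\dots$ we get $x_n\to x$. The choice $u_n=u$ gives uniqueness, and the general case gives continuity. □

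## 3. The distance function on an open set

In the next proof, the implication (i) ⇒ (ii) and Step 1 go back to Vlasov [21]. The use of nearest points in a superlevel set of $d_C$ comes from [20, Lemma 3.3]. There the continuity of $P_C$ is available for the passage to the limit; here Lemma 2.3 takes its place.

**Proposition 3.1.** *Let $X$ be 2R and let $\Omega\subset X\setminus C$ be open. The following are equivalent:*

(i) *$P_C$ is single-valued and continuous on $\Omega$;*

(ii) *$\sigma_C=1$ on $\Omega$;*

(iii) *$\Omega$ contains no end point.*

**Proof.** (i) ⇒ (ii): Let $u\in\Omega$, $x=P_C(u)$, $a=u-x$ and, for small $t>0$, $x_t=P_C(u+ta)$. Choose $f_t$ of norm one with $f_t(u-x_t)=\|u-x_t\|\ge d_C(u)$. Then
$$d_C(u+ta)\ge f_t(u-x_t)+tf_t(a)\ge d_C(u)+t\big(\|a\|-\|x_t-x\|\big).$$
Since $x_t\to x$, we obtain $\sigma_C(u)=1$.

(ii) ⇒ (iii): We proceed in two steps.

*Step 1. If $B[u,t]\subset\Omega$, then $\sup_{B[u,t]}d_C=d_C(u)+t$.* Fix $\theta\in\,]0,1[$. Ekeland's principle gives $y\in B[u,t]$ such that
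$$d_C(y)\ge d_C(u)+\theta\|y-u\|,\qquad d_C(y')\le d_C(y)+\theta\|y'-y\|\quad\text{for all }y'\in B[u,t].$$
As $\sigma_C(y)=1$, the point $y$ is not interior to the ball. So $d_C(y)\ge d_C(u)+\theta t$, and we let $\theta\uparrow1$.

*Step 2.* Let $u_0\in\Omega$ and choose $\eta>0$ with $B[u_0,4\eta]\subset\Omega$. Put
$$K:=\{y:d_C(y)\ge d_C(u_0)+2\eta\},\qquad \lambda:=1+\frac{\eta}{d_C(u_0)+\eta}.$$
For $u\in B(u_0,\eta)$, the number $\tau(u):=d_C(u_0)+2\eta-d_C(u)$ lies in $]\eta,3\eta[$. By Step 1, $B[u,t]$ meets $K$ whenever $\tau(u)<t\le3\eta$. Hence $K\neq\emptyset$ and $d_K(u)\le\tau(u)$.

The ball $B(u_0,\eta)$ is disjoint from $C$ and $K$. By Theorem 1.4 and Baire's theorem, it contains a sequence $u_n\to u_0$ for which there are $x_n\in P_C(u_n)$ and $y_n\in P_K(u_n)$. We have
$$\|y_n-x_n\|\ge d_C(y_n)\ge d_C(u_n)+\tau(u_n)\ge\|u_n-x_n\|+\|y_n-u_n\|\ge\|y_n-x_n\|,$$
so equality holds throughout. Thus $x_n\in P_C(y_n)$ and $\|y_n-u_n\|>\eta$, and strict convexity gives $u_n\in[x_n,y_n]$. Since $(\lambda-1)d_C(u_n)\le\eta$, Lemma 1.3 yields
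$$x_n\in P_C(x_n+\lambda(u_n-x_n)).$$
By (3) and Lemma 2.3, $(x_n)$ converges to some $x$, and $x\in P_C(x+\lambda(u_0-x))$. By Lemma 1.3, $x$ is the only nearest point of $u_0$. So $u_0$ is not an end point.

(iii) ⇒ (i): Take $u_0,\eta,\lambda$ as in Step 2, and let $u\in B(u_0,\eta)$ and $x\in P_C(u)$. The points $x+s(u-x)$ with $1\le s\le\lambda$ lie in $\Omega$, so none of them is an end point. As in the proof of Lemma 2.2, it follows that $x\in P_C(x+\lambda(u-x))$. Lemma 2.4 now applies with $W=B(u_0,\eta)$. □

The arguments that lead back to (ii) in the following proof are standard (see [5, 4]).

**Proposition 3.2.** *Let $X$ be 2R and smooth, and let $\Omega\subset X\setminus C$ be open. Then (i)–(iii) are equivalent to each of:*

(iv) *$d_C$ is Gâteaux differentiable on $\Omega$, with derivative of norm one;*

(v) *$P_C$ and $\partial^-d_C$ are nonempty on $\Omega$.*

*In that case $\nabla d_C(u)=J(u-P_C(u))/d_C(u)$ on $\Omega$. If the norm is Fréchet smooth, one may add:*

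(vi) *$d_C$ is of class $C^1$ on $\Omega$;*

(vii) *$d_C$ is Fréchet differentiable on $\Omega$;*

(viii) *$d_C$ is Fréchet regular on $\Omega$;*

(ix) *$\partial_Fd_C$ is nonempty on $\Omega$.*

**Proof.** Assume (i)–(iii), and let $u\in\Omega$ and $a=u-P_C(u)$. For some $t>0$ we have $d_C(u+ta)=(1+t)\|a\|$. Hence, for all $h\in X$,
$$\|ta\|-\|ta-h\|\le d_C(u+h)-d_C(u)\le\|a+h\|-\|a\| .$$
Both bounds vanish at $h=0$ and have derivative $Ja/\|a\|$ there. This proves the formula, (iv) and (v). In the Fréchet smooth case it also proves (vi), because $J$ and $P_C$ are continuous.

The implications (iv) ⇒ (ii), (vi) ⇒ (vii) ⇒ (ix) and (vi) ⇒ (viii) ⇒ (ix) are clear.

(v) ⇒ (ii): Let $x\in P_C(u)$, $a=u-x$ and $g\in\partial^-d_C(u)$. Since $d_C(u-ta)=(1-t)\|a\|$ for $0\le t\le1$, we have $g(a)\ge\|a\|$. Therefore $\sigma_C(u)\ge1$.

(ix) ⇒ (ii): Let $g\in\partial_Fd_C(u)$. For $0<t<d_C(u)$, choose $x_t\in C$ with $\|u-x_t\|\le d_C(u)+t^2$, and put $h_t:=t(x_t-u)/\|x_t-u\|$. Then $d_C(u+h_t)\le d_C(u)+t^2-t$, so $g(h_t)\le-t+o(t)$. Hence $\sigma_C(u)\ge\|g\|\ge1$. □

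## 4. Characterizations of prox-regular sets

In each of the following conditions, $U$ stands for some open neighbourhood of $\bar x$.

**Theorem 4.1.** *Let $X$ be a 2R Banach space, $C\subset X$ a closed set and $\bar x\in C$. The following are equivalent:*

(a) *$C$ is prox-regular at $\bar x$;*

(b) *$P_C$ is single-valued and norm-to-norm continuous on $U$;*

(c) *$P_C$ is single-valued and norm-to-weak continuous on $U$;*

(d) *for some $\varepsilon>0$, one has $P_C\big(x+\varepsilon\frac{u-x}{\|u-x\|}\big)=\{x\}$ whenever $u\in B(\bar x,\varepsilon)\setminus C$ and $x\in P_C(u)$;*

(e) *for some $\varepsilon>0$, inequality (3) holds for all $x,x'\in C\cap B(\bar x,\varepsilon)$ and all $p\in N_C(x)$, $p'\in N_C(x')$ of norm at most $\varepsilon$;*

(f) *$\sigma_C=1$ on $U\setminus C$.*

*If the norm is smooth, one may add:*

(g) *$d_C$ is Gâteaux differentiable on $U\setminus C$, with derivative of norm one;*

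(h) *$P_C$ and $\partial^-d_C$ are nonempty on $U$.*

*If the norm is Fréchet smooth, one may further add:*

(i) *$d_C^2$ is of class $C^1$ on $U$;*

(j) *$d_C$ is Fréchet differentiable on $U\setminus C$;*

(k) *$d_C$ is Fréchet regular on $U\setminus C$;*

(l) *$\partial_Fd_C$ is nonempty on $U$.*

*If $C$ is weakly closed, then, with no smoothness assumption, one may add:*

(m) *$P_C$ is single-valued on $U$.*

**Proof.** For the first six conditions we use the scheme
$$(d)\Leftrightarrow(a)\Rightarrow(e)\Rightarrow(b)\Rightarrow(f)\Rightarrow(a),\qquad (b)\Leftrightarrow(c).$$

(a) ⇒ (d): Take $\varepsilon=r/2$ and use (1) and Lemma 1.3.

(d) ⇒ (a): Given $x\in C\cap B(\bar x,\varepsilon)$ and $0\neq p\in N_C(x)$, apply (d) to $u=x+tp$ with $t>0$ small. By Lemma 1.3, (2) holds with $r=\varepsilon$.

(a) ⇒ (e) is inequality (3).

(e) ⇒ (b): In view of (1), Lemma 2.4 applies with $W=B(\bar x,\varepsilon/2)\setminus C$ and $\lambda=2$. Continuity at the points of $C$ also follows from (1).

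(b) ⇒ (f) ⇒ (a) follows from Proposition 3.1 with $\Omega=U\setminus C$, together with Lemma 2.2.

(c) ⇒ (b): If $u_n\to u$ in $U$, then $u_n-P_C(u_n)$ converges weakly to $u-P_C(u)$, and the norms converge because $d_C$ is continuous. The Kadec property gives norm convergence. The converse is trivial.

Conditions (g), (h), (j), (k) and (l) are covered by Proposition 3.2, since $0$ belongs to both subdifferentials of $d_C$ at every point of $C$. Clearly (i) implies (j). If (b) holds and the norm is Fréchet smooth, then $d_C^2$ has the continuous derivative $2J(u-P_C(u))$ on $U$. Off $C$ this follows from Proposition 3.2, and on $C$ from $d_C^2(u+h)\le\|h\|^2$. So (b) implies (i).

Finally, let $C$ be weakly closed, assume (m), and let $u_n\to u$ in $U$. The sequence $(P_C(u_n))$ is bounded, and each of its weak cluster points lies in $C\cap B[u,d_C(u)]=P_C(u)$. By reflexivity, (c) holds. The converse is trivial. □

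We next improve the Hölder exponents of [3, Theorem 4.9(b), (f)]. For related estimates in uniformly convex spaces, see [14] for $P_C$ and [17, Corollary 1.2] for $\nabla d_C$ away from $C$.

Suppose that the modulus of smoothness is of power type $s\in\,]1,2]$. Then, for $a$ and $h$ in a bounded set,
$$0\le\psi(a+h)-\psi(a)-\langle Ja,h\rangle\le M\|h\|^s. \tag{4}$$
If the modulus of convexity is of power type $q$, the middle term is also at least $c\|h\|^q$ for some $c>0$. Both facts follow by integrating the estimates of [23] recalled in [3, (1) and (2)].

**Proposition 4.2.** *Let $X$ be 2R with modulus of smoothness of power type $s\in\,]1,2]$, and let $C$ be prox-regular at $\bar x$. Then $\nabla d_C^2$ is $(s-1)$-Hölder continuous near $\bar x$. If in addition the modulus of convexity is of power type $q$, then $P_C$ is $s/q$-Hölder continuous near $\bar x$.*

**Proof.** Take $r$ from Definition 2.1. By the preceding proof, $P_C$ is single-valued on $U:=B(\bar x,r/2)$. For $u,u'\in U$ put $a=u-P_C(u)$ and $a'=u'-P_C(u')$.

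By (2), $2\|a\|=d_C(u+a)\le d_C(u+h)+\|a-h\|$. Hence $e:=\frac12d_C^2$ satisfies
$$\psi(a)-\psi(a-h)\le e(u+h)-e(u)\le\psi(a+h)-\psi(a).$$
By (4), $|e(u+h)-e(u)-\langle Ja,h\rangle|\le M\|h\|^s$ for $u\in U$ and $\|h\|\le2r$. Let $\|k\|=\|u'-u\|$. Apply this estimate at $u$ with the increments $u'-u+k$ and $u'-u$, and at $u'$ with the increment $k$. We get
$$|\langle Ja'-Ja,k\rangle|\le(2^s+2)M\|u'-u\|^s,$$
which proves the first assertion.

Now put $m=(a+a')/2$ and $h=(u-u')/2$. With $p=2a$ and $p'=2a'$, inequality (3) becomes
$$\psi(a)+\psi(a')-2\psi(m)\le\psi(m+h)+\psi(m-h)-2\psi(m).$$
So $c\|(a-a')/2\|^q\le M\|h\|^s$, and the second assertion follows. □

In Hilbert space both exponents equal $1$, whereas those of [3] equal $1/2$.

After rescaling the normals, conditions (l) and (m) of [3, Theorem 4.9] say respectively that, for some $\varepsilon>0$ and all $x,x',p,p'$ as in Theorem 4.1(e),
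$$\langle J(p+x-x'),x'-x\rangle\le0, \tag{5}$$
$$\langle J(p+x-x')-J(p'+x'-x),x'-x\rangle\le0. \tag{6}$$

**Proposition 4.3.** *If $X$ is uniformly convex and smooth, each of these two conditions is equivalent to the prox-regularity of $C$ at $\bar x$.*

**Proof.** By convexity, the left side of (5) is at most $\psi(p)-\psi(p+x-x')$. So prox-regularity implies (5), and (5) implies (6) by addition.

Assume (6), and let $u_n\to u$ in $B(\bar x,\varepsilon/3)\setminus C$ and $x_n\in P_C(u_n)$. Put
$$A:=3(u_n-x_n)+x_n-x_m,\qquad B:=3(u_m-x_m)+x_m-x_n.$$
Then $A-B=x_m-x_n+3(u_n-u_m)$, so (6) gives $\langle JA-JB,A-B\rangle\le o(1)$. In a uniformly convex space, $J$ is uniformly monotone on bounded sets [23]. Hence $(x_n)$ is Cauchy, and the argument of Lemma 2.4 yields Theorem 4.1(b). □

## 5. Characterizations of uniformly prox-regular sets

Put $E_C(r):=\{u:d_C(u)\ge r\}$, with the convention $d_\emptyset=+\infty$.

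**Theorem 5.1.** *Let $X$ be a 2R Banach space, $C\subset X$ a nonempty closed set and $r>0$. The following are equivalent:*

(a) *$C$ is uniformly $r$-prox-regular;*

(b) *$P_C$ is single-valued and norm-to-norm continuous on $U_C(r)$;*

(c) *$P_C$ is single-valued and norm-to-weak continuous on $U_C(r)$;*

(d) *inequality (3) holds for all $x,x'\in C$ and all $p\in N_C(x)$, $p'\in N_C(x')$ of norm at most $r$;*

(e) *$\sigma_C=1$ on $U_C(r)$;*

(f) *$d_C+d_{E_C(r)}=r$ on $U_C(r)$.*

*If the norm is smooth (resp. Fréchet smooth), one may add conditions (iv)–(v) (resp. (iv)–(ix)) of Proposition 3.2 with $\Omega=U_C(r)$. If $C$ is weakly closed, one may add that $P_C$ is single-valued on $U_C(r)$.*

**Proof.** The equivalence of (a), (b), (e) and the differentiability conditions is given by Lemma 2.2 and Propositions 3.1 and 3.2. Condition (c) and the weakly closed case are treated as in Theorem 4.1.

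(a) ⇒ (d) is inequality (3).

(d) ⇒ (b): Apply Lemma 2.4 with $W=U_C(r/\lambda)$ for every $\lambda>1$.

(a) ⇒ (f): Let $u\in U_C(r)$. By (b) there is $x\in P_C(u)$, and by (a) the point $x+r\frac{u-x}{\|u-x\|}$ lies in $E_C(r)$. So $d_{E_C(r)}(u)\le r-d_C(u)$. The reverse inequality holds because $d_C$ is 1-Lipschitz.

(f) ⇒ (e): Choose $y_n\in E_C(r)$ with $\|y_n-u\|\to r-d_C(u)$. For $0<t<r-d_C(u)$, let $z_n\in[u,y_n]$ be at distance $t$ from $u$. Then
$$d_C(z_n)\ge r-\|y_n-u\|+t\longrightarrow d_C(u)+t .$$
As $t$ is arbitrarily small, $\sigma_C(u)=1$. □

Condition (d) determines the exact radius $r$, while the hypomonotonicity condition of [3, Proposition 5.6] returns $r/2$. Weak closedness cannot be omitted from the last assertion, because Hilbert space contains a nonconvex set with an everywhere single-valued projection [2]. By [3, Corollary 5.7], such a set fails to be uniformly $r$-prox-regular for large $r$.

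## 6. The assumptions on the norm

Call a norm *admissible* if conditions (a)–(l) of Theorem 4.1 are equivalent for every closed set $C$ and every $\bar x\in C$. Thus Fréchet smooth 2R norms are admissible.

A closed convex set is prox-regular at each of its points, for any norm. Indeed, if $x\in P_C(x+tp)$, $s>t$ and $y\in C$, then
$$\|x+sp-y\|=\tfrac st\big\|x+tp-\big(x+\tfrac ts(y-x)\big)\big\|\ge s\|p\| .$$
The continuity of projections onto convex sets was studied by Oshman [19] and Vlasov [22], and we claim no novelty for the next statement. We include a proof because we need it for cones.

**Proposition 6.1.** *If the metric projection onto every closed convex cone of $X$ is single-valued and continuous near $0$, then $X$ is an E-space.*

**Proof.** Applied to hyperplanes, the hypothesis shows that each nonzero $g\in X^*$ attains its norm at exactly one unit vector $w(g)$. So $X$ is reflexive and strictly convex. Moreover, $w(g)$ is the Gâteaux derivative of the dual norm at $g$, and $w$ is norm-to-weak continuous.

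Suppose that the norm is not Kadec. Then $X$ is infinite dimensional and, by Šmulyan's criterion [7, Theorem I.1.4], the dual norm fails to be Fréchet differentiable at some $f$ of norm one. Put $v:=w(f)$ and $\phi(k):=\|f+k\|-1-k(v)$. There are $c>0$ and nonzero $h_j\to0$ with $\phi(h_j)\ge c\|h_j\|$.

*Step 1.* We construct $f_n\in X^*$ and $x_n\in X$ such that $f,f_1,\dots,f_n$ are linearly independent and
$$\|f_n-f\|\le\tfrac1n,\qquad \|w(f_n)-v\|\ge \tfrac c2,\qquad \|x_n+w(f_n)-v\|\le\tfrac2n,$$
$$f(x_n)<0,\qquad f_m(x_n)=0\ \ (m\le n),\qquad f_n(x_m)<0\ \ (m<n).$$

Assume that this has been done for the indices below $n$. Choose $e$ of norm $1/n$ annihilated by $f,f_1,\dots,f_{n-1}$, and $g\in X^*$ with $g(e)=5$. By convexity, one of the two numbers $\phi(h_j\pm\|h_j\|g)$ is at least $c\|h_j\|$. Passing to a subsequence, and changing the signs of both $e$ and $g$ if needed, we may assume that it is always the one with the plus sign.

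Put $g_j:=f+\|h_j\|g+h_j$ and $w_j:=w(g_j)$. Then $g_j\to f$, and $w_j\to v$ weakly. The convexity of $\phi$ and its Gâteaux differentiability at $0$ give
$$h_j(w_j-v)\ge\phi(\|h_j\|g+h_j)-\phi(\|h_j\|g)\ge(c-o(1))\|h_j\| .$$
So $\|w_j-v\|\ge c/2$ for large $j$.

Fix an $n$-dimensional subspace $F$ on which $f_1,\dots,f_{n-1},f$ are linearly independent. The values of $f_1,\dots,f_{n-1},g_j$ at $v-w_j+e$ tend to $0$. Hence, for large $j$, there are $y_j\in F$ with $y_j\to0$ such that these $n$ functionals vanish at $z_j:=v-w_j+e+y_j$. Since $g(z_j)\to5$ and $\|z_j\|\le3+o(1)$, we have
$$f(z_j)=-\|h_j\|g(z_j)-h_j(z_j)<0$$
for large $j$. Also $g_j(e)\ge4\|h_j\|>0$, which gives the linear independence. Finally, $g_j(x_m)\to f(x_m)<0$ for $m<n$. We take $f_n:=g_j$ and $x_n:=z_j$ with $j$ large.

*Step 2.* The cone $C:=\{x:f_n(x)\le0\text{ for all }n\}$ contains every $x_n$, and $f\le0$ on $C$. Testing with $f_n$ and with $f$ shows that $x_n\in P_C(x_n+w(f_n))$ and $0\in P_C(v)$. But $x_n+w(f_n)\to v$, while $\|x_n\|\ge c/2-2/n$. By homogeneity, $P_C$ is discontinuous at $tv$ for every $t>0$, a contradiction. □

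We will use two renorming results. The first is that every separable reflexive space has an equivalent 2R norm [18]. For the second, the equivalent norms on $X$ form a Baire space under uniform convergence on the unit ball. If $X^*$ is separable, the norms with locally uniformly convex dual norm are residual in this space, and they are Fréchet smooth (see [8] and [7, Chapter II]). The category argument below follows [8].

**Theorem 6.2.**

(a) *A Banach space with an admissible norm is a Fréchet smooth E-space.*

(b) *A uniformly smooth norm is admissible if and only if it is strictly convex and Kadec.*

(c) *A separable Banach space has an equivalent admissible norm if and only if it is reflexive. In that case the admissible norms are residual among the equivalent norms.*

**Proof.** Assertion (a) follows from Proposition 6.1 and from condition (j) of Theorem 4.1 for $C=\{0\}$. Assertion (b) follows from (a), Lemma 1.2 and Theorem 4.1, since uniformly smooth spaces are reflexive and Fréchet smooth.

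For (c), it remains to show that the 2R norms are residual when $X$ has one such norm $\|\cdot\|$. Let $\mathcal G_k$ be the set of equivalent norms $\nu$ for which there are an equivalent norm $\mu$ and an integer $j\ge k$ with
$$\sup_{\|x\|\le1}\big|\nu(x)^2-\mu(x)^2-j^{-1}\|x\|^2\big|<j^{-2}.$$
This set is open. It is dense because $(\mu^2+j^{-1}\|\cdot\|^2)^{1/2}\to\mu$.

Let $\nu\in\bigcap_k\mathcal G_k$, and suppose that $\nu(x_n)=1$ and $\nu(x_m+x_n)\to2$. Put $R:=\sup_n\|x_n\|$. For any norm $\mu$, write
$$Q_\mu:=2\mu(x_m)^2+2\mu(x_n)^2-\mu(x_m+x_n)^2\ \ge\ (\mu(x_m)-\mu(x_n))^2 .$$
For arbitrarily large $j$ we have $Q_{\|\cdot\|}\le jQ_\nu+8R^2/j$. Since $Q_\nu\to0$, also $Q_{\|\cdot\|}\to0$. Therefore $\|x_n\|$ tends to some $\rho>0$ and $\|x_m+x_n\|\to2\rho$. So $(x_n)$ converges, and $\nu$ is 2R. □

Part (c) applies, for example, to $(\sum_n\ell_1^n)_{\ell_2}$ and to Tsirelson's space, which have no equivalent uniformly convex norm.

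In an E-space, projections onto closed convex sets are single-valued and continuous [10]. One might therefore expect Theorem 4.1 to hold in every E-space. Our last result shows that it fails already for a 3R norm.

**Theorem 6.3.** *There are an equivalent 3R norm on $\ell_2$ and a uniformly $1$-prox-regular closed set $C\ni0$ such that $P_C$ is single-valued on $U_C(1)$ but is discontinuous at points arbitrarily close to $0$.*

**Proof.** Let $Y=\ell_2(\{0,1,2,\dots\})$, with unit vectors $e_i$. Put $\delta_i:=4^{-i}$ and $\varepsilon_i:=\delta_i/2$. Define
$$D:=\{f\in Y: f_0=0,\ \|f\|_\infty\le1,\ \|f\|_2^2\le2\},\qquad N(\xi):=\max_{f\in D}\langle f,\xi\rangle,$$
$$M(\xi):=|\xi_0|+N(\xi),\qquad \Phi(\xi):=M(\xi)+\sum_{i\ge0}\varepsilon_i\xi_i^2 .$$
Then $M$ is an equivalent norm on $Y$, and
$$M(\xi)\ge|\xi_0|+|\xi_m|+|\xi_n|\qquad\text{for distinct }m,n\ge1. \tag{7}$$
We give $X:=\mathbb R\times Y$ the equivalent norm with unit ball $\{\Psi\le1\}$, where $\Psi(t,\xi):=|t|+\Phi(\xi)$. Its unit sphere is $\{\Psi=1\}$.

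*Step 1. The norm is 3R.* Let $x^n=(t_n,\xi^n)$ be unit vectors with $\|x^l+x^m+x^n\|\to3$. As $\Psi$ is Lipschitz on bounded sets, $\Psi((x^l+x^m+x^n)/3)\to1$. So the gap in Jensen's inequality at these triples tends to $0$ for each convex summand of $\Psi$. The quadratic summands show that $(\xi^n)$ converges coordinatewise, hence weakly, to some $\xi$. It suffices to prove that $b^n:=\xi^n-\xi$ tends to $0$ in norm. Indeed, $|t_n|=1-\Phi(\xi^n)$ then converges, and the gap for $|t|$ forces $(t_n)$ to converge.

Suppose that $b^n\not\to0$. Passing to a subsequence, we may assume that $\|b^n\|_2\ge\eta>0$, that $N(\xi^n)\to L$, and that $\|b^n-b^n1_{I_n}\|_2\to0$ for pairwise disjoint finite sets $I_n$ of positive integers. Then also $\|\xi1_{I_n}\|_2\to0$.

For each $n$, choose $f\in D$ attaining $N(\xi^n+\xi^{n+1}+\xi^{n+2})$. Since the gap for $N$ tends to $0$, we have $\langle f,\xi^k\rangle=L+o(1)$ for $k=n,n+1,n+2$. Among these three indices, let $k$ minimize $\|f1_{I_k}\|_2$, so that $\|f1_{I_k}\|_2^2\le2/3$. Let $f^0$ be the restriction of $f$ to the complement of $I_n\cup I_{n+1}\cup I_{n+2}$. With $\theta:=\sqrt{3/2}$ we have $f^0+\theta f1_{I_k}\in D$. Evaluating at $\xi^k$ gives
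$$\langle f,\xi\rangle+\theta\langle f,b^k\rangle\le L+o(1),\qquad\text{whereas}\qquad\langle f,\xi\rangle+\langle f,b^k\rangle=L+o(1).$$
Hence $\langle f,b^k\rangle\le o(1)$, and so $L\le N(\xi)$.

On the other hand, let $g\in D$ attain $N(\xi)$ and let $0<\alpha<1$. For large $n$, the vector
$$\sqrt{1-\alpha^2}\,(g-g1_{I_n})+\alpha\,\frac{b^n1_{I_n}}{\|b^n1_{I_n}\|_2}$$
belongs to $D$. Evaluating at $\xi^n$ gives $L\ge\sqrt{1-\alpha^2}\,N(\xi)+\alpha\eta$. For small $\alpha$ this exceeds $N(\xi)$, a contradiction.

*Step 2. Construction of $C$.* For $n\ge1$ put
$$\pi_n(\xi):=|\xi_0|+\sup_{i\ne0,n}|\xi_i|,\qquad c_n:=4\delta_ne_0,\qquad A_n:=\{\xi:\pi_n(\xi-c_n)\le2\delta_n\}.$$
If $\xi\in A_n$, $\xi'\in A_m$ and $m>n$, then (7) gives
$$M(\xi-\xi')\ge|\xi_n|+|\xi'_m|+4(\delta_n-\delta_m)-2\delta_n-2\delta_m>|\xi_n|+|\xi'_m| .$$
So the sets $A_n$ are disjoint, and the function equal to $\xi_n$ on each $A_n$ is 1-Lipschitz for $M$. Let $G_0:Y\to\mathbb R$ be a 1-Lipschitz extension of it, given by McShane's theorem. Since $G_0(c_n)=0$, we have $G_0(0)=0$.

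Let $\pi_n(\xi-c_n)\le\delta_n$ and $h\in Y$. Choose $\vartheta\in[0,1]$ with $\vartheta\pi_n(h)=\min\{\pi_n(h),\delta_n\}$. Then $\xi+\vartheta h\in A_n$, and $|h_n|\le M(h)-\pi_n(h)$ by (7). Therefore
$$|G_0(\xi+h)-G_0(\xi)|\le\vartheta|h_n|+(1-\vartheta)M(h)\le M(h)-\min\{\pi_n(h),\delta_n\}. \tag{8}$$

Let $\beta:=1+\tanh$, so that $0<\beta<2$, $0<\beta'\le1$ and $|\beta''|\le1$. Let $\chi_n(\xi):=\max\{0,1-\pi_n(\xi-c_n)/\delta_n\}$. The functions $\chi_n$ have disjoint supports, and $\chi_n$ does not depend on $\xi_n$. Define
$$G(\xi):=G_0(\xi)+\sum_{n\ge1}\varepsilon_n\chi_n(\xi)\beta(\xi_n),\qquad w(\xi):=\frac12\sum_{n\ge1}\chi_n(\xi)\beta'(\xi_n)e_n ,$$
$$C:=\{(t,\xi):t+G(\xi)\le0\},\qquad b(\xi):=(-G(\xi),\xi),\qquad v(\xi):=\big(1-\Phi(w(\xi)),\,w(\xi)\big).$$
The function $G$ is continuous, so $C$ is closed. Each $v(\xi)$ is a unit vector, because $\Phi(w(\xi))<1$. Also $b(0)=0$ and $v(0)=(1,0)$.

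*Step 3. We have $b(\xi)\in P_C(b(\xi)+v(\xi))$ for every $\xi$.* Write $w=w(\xi)$. If $(t,\xi+h)\in C$, then $\Psi\big(b(\xi)+v(\xi)-(t,\xi+h)\big)\ge1+\Delta$, where
$$\Delta:=G(\xi+h)-G(\xi)+\Phi(w-h)-\Phi(w).$$
We must show that $\Delta\ge0$. If all the $\chi_n$ vanish at $\xi$, then $w=0$ and $\Delta\ge G_0(\xi+h)-G_0(\xi)+M(h)\ge0$.

Suppose now that $\chi_n(\xi)>0$. Write $w=\omega e_n$, where $2\omega=\chi_n(\xi)\beta'(\xi_n)$, and put $\mu:=\min\{\pi_n(h),\delta_n\}$. We split $\Delta$ into three parts.

First, $G_0(\xi+w)=G_0(\xi)+M(w)$. So (8), applied at $\xi+w$ with the increment $h-w$, gives
$$G_0(\xi+h)-G_0(\xi)+M(w-h)-M(w)\ge\mu .$$
Second, the quadratic part of $\Phi$ contributes at least $\varepsilon_n(h_n^2-2\omega h_n)$.

Third, the terms of $G-G_0$ with index other than $n$ are nonnegative and vanish at $\xi$. Since $|\chi_n(\xi+h)-\chi_n(\xi)|\le\mu/\delta_n$, the contribution of $G-G_0$ is at least
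$$\varepsilon_n\chi_n(\xi)\big[\beta(\xi_n+h_n)-\beta(\xi_n)\big]-\frac{2\varepsilon_n\mu}{\delta_n}\ \ge\ \varepsilon_n\Big(2\omega h_n-\frac{h_n^2}2\Big)-\mu .$$
Adding the three parts, we get $\Delta\ge\varepsilon_nh_n^2/2\ge0$.

By Lemma 1.3, the point $b(\xi)+\rho v(\xi)$ is at distance $\rho$ from $C$ for $0\le\rho\le1$. For $\rho<1$ its only nearest point is $b(\xi)$.

*Step 4. The set $C$ is uniformly $1$-prox-regular.* Let $(t,\zeta)\in U_C(1)$. For $\rho\in[0,1]$, the equation $\xi+\rho w(\xi)=\zeta$ has a solution $\xi(\rho)$ that depends continuously on $\rho$. If all the $\chi_n$ vanish at $\zeta$, take $\xi(\rho)=\zeta$. If $\chi_n(\zeta)>0$, replace the coordinate $\zeta_n$ by the root $s$ of
$$s+\tfrac\rho2\chi_n(\zeta)\beta'(s)=\zeta_n ,$$
whose left side has derivative at least $1/2$ in $s$.

Thus $b(\xi(\rho))+\rho v(\xi(\rho))=(\tau(\rho),\zeta)$, where $\tau$ is continuous and $d_C(\tau(\rho),\zeta)=\rho$. The function $d_C(\cdot,\zeta)$ is nondecreasing, because $C$ is stable under decreasing the first coordinate. Hence $\tau(0)<t<\tau(1)$, and $t=\tau(\rho)$ for some $\rho\in\,]0,1[$.

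So every point of $U_C(1)$ has the form $b(\xi)+\rho v(\xi)$ with $0<\rho<1$. It follows that $P_C$ is single-valued on $U_C(1)$. It also follows that every nonzero proximal normal is a positive multiple of some $v(\xi)$, attached at $b(\xi)$. By Step 3, (2) holds with $r=1$.

*Step 5. Discontinuity.* Fix $\rho\in\,]0,1[$. By Step 3, $P_C(\rho,0)=0$. Let $s<0$ solve $s+\frac\rho2\beta'(s)=0$, and put $\omega:=\beta'(s)/2$ and $\xi^n:=c_n+se_n$. Then $w(\xi^n)=\omega e_n$ and $s=-\rho\omega$, so
$$b(\xi^n)+\rho v(\xi^n)=\big(\rho-\varepsilon_n\beta(s)-\rho\varepsilon_n\omega^2,\ c_n\big)\longrightarrow(\rho,0).$$
The corresponding nearest points are the $b(\xi^n)$, whose first coordinates tend to $-s>0$. Hence $P_C$ is not even norm-to-weak continuous at $(\rho,0)$. □

The norm just constructed is not smooth. Whether every Fréchet smooth E-space satisfies the conclusion of Theorem 4.1, that is, whether the converse of Theorem 6.2(a) holds, is not settled here.
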